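# Universality of the policy iteration method for the optimal stopping of the simple random walk in three or more dimensions

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Van Hee proved that Howard's policy iteration method converges for an undiscounted stopping problem with nonnegative rewards and costs, provided that an optimal stopping time exists. We show how much of this survives without the proviso. Rewards are bounded and nonnegative, costs are nonnegative, and a path that is never stopped earns no reward.

The method converges for every such reward if and only if almost every path reaches a recurrent state or has infinite total cost. For the simple random walk on $\mathbb Z^d$ with zero cost this means $d\le2$. For $d\ge3$ a suitable reward makes the method simulate any countable network of NAND gates, using two improvement steps per update. One step per update is impossible in general. For one fixed reward, every continuous self-map of the Cantor set is obtained by varying the starting rule.

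For the simple random walk with zero cost on any transient vertex-transitive graph, every 0–1 sequence occurs, for some reward, as the sequence of decisions at a given state in the odd steps.

## 1. Introduction

Let $X_0,X_1,\dots$ be a Markov chain with countable state space $S$ and transition matrix $P$. Stopping in $i$ yields the reward $r(i)$, and going on costs $c(i)$. Unless stated otherwise, $r$ is bounded and both $r$ and $c$ are nonnegative. Conditions A and B of van Hee [5] are then satisfied. As in [5], the expected return of a stopping time $T\le\infty$ is

$$v_T(i):=\mathbb E_i[r(X_T);\,T<\infty]-\mathbb E_i\Big[\sum_{n<T}c(X_n)\Big],$$

and $v:=\sup_Tv_T$ is the value function.

A *stopping rule* is a map $f:S\to\{0,1\}$. It stops on $\Gamma_f:=\{f=0\}$ and goes on in $D_f:=\{f=1\}$. We write $T_f$ for the entrance time of $\Gamma_f$ and $v_f$ for its expected return. The *improved rule* $\Phi f$ is given by

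$$q_f:=-c+Pv_f,\qquad (\Phi f)(i)=1\ \text{ if and only if }\ q_f(i)>r(i).$$

We call $f$ *admissible* if $v_f\ge r$. The rule $f\equiv0$ is an example. The *policy iteration method* of Howard [6] starts from an admissible $f_0$ and sets $f_{n+1}:=\Phi f_n$. We abbreviate $v_n:=v_{f_n}$ and $q_n:=q_{f_n}$.

**Assumption C.** Some stopping time $T$ has $v_T=v$.

We do not make this assumption. We shall use the following standard properties.

1.1. For every rule $f$ we have $v_f=r$ on $\Gamma_f$ and $v_f=q_f$ on $D_f$.

1.2. For a bounded function $z$ and a stopping time $T$,

$$\mathbb E_i[z(X_{T\wedge n})]-z(i)=\mathbb E_i\Big[\sum_{m<T\wedge n}(Pz-z)(X_m)\Big].$$

1.3. If $z$ is bounded and $z\ge\max\{r,-c+Pz\}$, then $z\ge v$. This follows from 1.2, since $z\ge0$.

The closest earlier results are the following.

1.4. Under assumption C the returns $v_n$ increase to $v$ ([5], theorems 1 and 2). The second counterexample of [5] shows that without C an improvement step can lower the return. In that example the reward is unbounded, and the method alternates between two rules.

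1.5. The forward improvement iteration ([7], see also [2] and [8]) is a variant in which no state ever returns to the stopping set. Its convergence theorem in [2] assigns the upper limit of the pay-offs to a path that is never stopped. It also assumes that expected pay-offs are continuous along increasing sequences of stopping times. An optimal rule then exists. For other undiscounted problems, the outcome of policy iteration is known to depend on how ties are broken (see [1]).

1.6. Fearnley and Savani ([3], [4]) make improvement algorithms iterate Boolean circuits, on finite decision processes and games built for that purpose. The idea of driving Boolean gates by a clock inside such an algorithm is taken from their work.

In our construction the chain is prescribed, and only the reward is at our disposal. The clock is the loss of return found by van Hee.

Section 3 gives the exact condition on $P$ and $c$ under which assumption C can be dropped. Section 4 contains the simulation. In section 5 we apply it to random walks and obtain the main results, theorems 3 and 4. They show that without C one cannot retain even eventual periodicity, or convergence of the averaged returns.

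## 2. Some preparations

Let $\mathcal E$ be the event that the chain never visits a recurrent state and that $\sum_nc(X_n)<\infty$. Put $G:=\sum_{n\ge0}P^n$, and recall that $G(i,j)\le G(j,j)$.

The first two assertions of the next lemma are a form of the usual policy improvement argument (compare [5], lemma 4).

**Lemma 1.** Let $v_f$ be bounded and let $g:=\Phi f$. Then

1) $v_g$ is bounded;

2) if $\mathbb E_i[v_f(X_n);\,T_g>n]\to0$ for all $i$, then $v_g\ge\max\{r,q_f\}\ge v_f$;

3) for every starting state, $\{T_g=\infty\}\subset\mathcal E$ up to a null set.

The hypothesis of 2) holds in particular if $T_g<\infty$ almost surely from every state.

**Proof.** Put $T:=T_g$ and $\Delta:=\max\{r,q_f\}-v_f$. By 1.1 we have $\Delta\ge0$. On $D_g$ we have $Pv_f-v_f=c+\Delta$, so 1.2 gives

$$\mathbb E_i[v_f(X_{T\wedge n})]-v_f(i)=\mathbb E_i\Big[\sum_{m<T\wedge n}(c+\Delta)(X_m)\Big].\tag{2.1}$$

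Hence

$$\mathbb E_i\Big[\sum_{m<T}(c+\Delta)(X_m)\Big]\le\sup v_f-\inf v_f,\tag{2.2}$$

which proves 1).

On $\Gamma_g$ we have $v_f\le\max\{r,q_f\}=r$. Therefore 2.1 yields

$$v_f(i)\le\mathbb E_i[r(X_T);\,T\le n]+\mathbb E_i[v_f(X_n);\,T>n]-\mathbb E_i\Big[\sum_{m<T\wedge n}c(X_m)\Big].$$

Under the hypothesis of 2) the right side tends to $v_g(i)$. So $v_g\ge v_f$ and $q_g\ge q_f$. Now $v_g=q_g\ge q_f>r$ on $D_g$, and $v_g=r\ge q_f$ on $\Gamma_g$. This proves 2).

By 2.2 the sum $\sum_m(c+\Delta)(X_m)$ is almost surely finite on $\{T=\infty\}$. Suppose that, with positive probability, $T=\infty$ and the chain enters a recurrent class $K$. All states of $K$ are then visited infinitely often, so $K\subset D_g$ and $c=\Delta=0$ on $K$. Since $\Delta>0$ on $D_g\cap\Gamma_f$, we get $K\subset D_f$. As $K$ is closed, $v_f=q_f=0\le r$ on $K$. This contradicts $K\subset D_g$ and proves 3). □

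By a *transitive graph* we mean a connected, locally finite, vertex-transitive simple graph. Its vertices are called *sites*, its degree is denoted by $k$, and $o$ is a fixed site. The simple random walk moves to each neighbour with probability $1/k$, and the graph is called transient if this walk is. Define

$$F(i,j):=\mathbb P_i[X_n=j\text{ for some }n\ge1],\qquad\varphi(m):=\sup\{F(i,j)\mid\operatorname{dist}(i,j)\ge m\}.$$

For $i\ne j$ we have $F(i,j)\ge k^{-\operatorname{dist}(i,j)}$. We need two well-known upper bounds.

**Lemma 2.** On a transient transitive graph

1) $\beta:=\sup_{i,j}F(i,j)<1$;

2) $\varphi(m)\to0$ for $m\to\infty$.

**Proof.** We have $F(i,i)=F(o,o)<1$. The matrix $P$ is symmetric, so for $i\neq j$ we have $F(i,j)=G(i,j)/G(o,o)=F(j,i)$. Hence $F(i,j)^2=F(i,j)F(j,i)\le F(o,o)$, which gives 1).

By the Cauchy–Schwarz inequality $P^{2n}(i,j)\le P^{2n}(o,o)$. Averaging over the first step gives the same bound for $P^{2n+1}(i,j)$. Therefore $\varphi(m)\le\sum_{n\ge m}P^{2\lfloor n/2\rfloor}(o,o)$, which is the tail of a convergent series. □

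## 3. Convergence without assumption C

**Condition R.** $\mathbb P_i[\mathcal E]=0$ for all $i\in S$.

This condition involves only $P$ and $c$, and it does not imply C. For instance, take the simple random walk on $\mathbb Z$ with $c\equiv0$ and $r(i)=1-2^{-|i|}$. Then R holds, and the value $v\equiv1$ is not attained.

**Theorem 1.** Let $P$ and $c\ge0$ be given.

1) If R holds, then $v_n$ increases to $v$ for every bounded $r\ge0$ and every admissible $f_0$.

2) If R fails, there is a reward $r:S\to[0,1]$ with $\sup r=1$ such that, for every admissible $f_0$ and all $n\ge0$,

$$v_{2n}\ge r\qquad\text{and}\qquad v_{2n+1}\le1-r.$$

In particular $v_n$ does not converge.

**Proof.** Assume R. The function $v_0$ is bounded because $f_0$ is admissible. By lemma 1 and induction, $T_{f_{n+1}}$ is almost surely finite and

$$v_{n+1}\ge\max\{r,-c+Pv_n\}\ge v_n.$$

The limit $z$ of the $v_n$ is bounded, and it satisfies $z\le v$ and $z\ge\max\{r,-c+Pz\}$. So $z=v$ by 1.3.

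Now let R fail. Choose $h>0$ on $S$ such that the sum of $h(j)G(j,j)$ over the transient states $j$ is finite. Put

$$\lambda:=2c+h,\qquad\Pi_n:=\prod_{m<n}\frac1{1+\lambda(X_m)},\qquad r(i):=\mathbb E_i[\Pi_\infty].$$

Then $Pr=(1+\lambda)r$, and $\Pi_\infty>0$ almost surely on $\mathcal E$. By the martingale convergence theorem,

$$\Pi_n\,r(X_n)=\mathbb E_i[\Pi_\infty\mid X_0,\dots,X_n]\to\Pi_\infty.$$

Hence $r(X_n)\to1$ almost surely on $\mathcal E$. It follows that $\sup r=1$, and that almost every path in $\mathcal E$ enters $H:=\{r\ge\frac12\}$.

Suppose that $f_n$ is admissible. On $H$ we have

$$q_n-r\ge-c+Pr-r=\lambda r-c>0.$$

So $f_{n+1}$ stops only outside $H$, where $r\le1-r$. Since $1-r\ge0$ and $P(1-r)\le1-r$, property 1.2 gives $v_{n+1}\le1-r$.

Consequently $q_{n+1}\le1-r\le r$ on $H$, and $f_{n+2}$ stops on all of $H$. The function $v_{n+1}$ is bounded by lemma 1. Assertion 3) of that lemma now shows that $T_{f_{n+2}}<\infty$ almost surely, and assertion 2) shows that $f_{n+2}$ is admissible. Induction completes the proof. □

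**Corollary 1.** For an irreducible chain with $c\equiv0$, the method converges to $v$ for every bounded nonnegative reward if and only if the chain is recurrent.

## 4. Simulation of a Boolean network

From now on $c\equiv0$, and the chain is the simple random walk on a transient transitive graph.

A *network* consists of a countable set $A$ of nodes and, for each node $a$, a finite set $I(a)\subset A$ of inputs. It acts on states $\xi\in\{0,1\}^A$ by

$$(N\xi)_a:=1-\prod_{b\in I(a)}\xi_b,$$

where an empty product equals 1. So every node is a NAND gate.

### Definition of a layout

A *layout* of the network consists of the following data.

- Distinct *special sites* $x_a$ for $a\in A$, $y_{ba}$ for $a\in A$ and $b\in I(a)$, and one further site $y_*$. We put $M:=\{x_a\mid a\in A\}$, $Y_a:=\{y_{ba}\mid b\in I(a)\}$ and $Y:=\{y_*\}\cup\bigcup_aY_a$. No two sites of $M$ are adjacent.
- A partition of the other sites into a set $W$, the *wires*, and a set $U$.
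- Numbers $\kappa>0$ and $\theta_a\in(0,\kappa/k)$, $a\in A$.

Two sites are *linked* if they are joined by a path whose interior sites all lie in $W$. We require:

**L1.** $\sum_{s\in M\cup Y}F(i,s)\le1-4\kappa$ for all $i\in S$.

**L2.** For every $a$ we have $\sum_{y\in Y\setminus Y_a}F(x_a,y)<\theta_a$, and $\theta_a<2\kappa F(x_a,y)$ for all $y\in Y_a$.

**L3.** The site $x_b$ is linked to $y\in Y$ if and only if $y=y_{ba}$ for some $a$.

**L4.** Every site of $U$ has a neighbour in $W$.

**L5.** From every starting site the walk almost surely enters $U\cup Y$.

By L1 and L5 the set $U$ is not empty. The *initial state* $\xi^0$ of the layout is defined by $\xi^0_a:=0$ if all neighbours of $x_a$ lie in $W$, and $\xi^0_a:=1$ otherwise.

With each state $\xi$ we associate two stopping rules:

- $f^\xi$ goes on exactly in $W\cup\{x_a\mid\xi_a=1\}$;
- $g^\xi$ stops exactly on $Y(\xi):=\{y_*\}\cup\{y_{ba}\mid\xi_b=0\}$.

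The method will alternate between these two types. Under $f^\xi$ the walk is confined to the wires, and this lets $y_{ba}$ read the decision at $x_b$. Under $g^\xi$ the walk moves freely and may escape without reward. The return at $x_a$ then reveals whether one of the nearby sites in $Y_a$ is a stopping site. Because the two steps use different routes, information flows in one direction although the walk is reversible.

### Definition of the reward

Let $\ell_{ba}$ be the length of a path linking $y_{ba}$ to $x_b$. Choose a function $h$ with $\sum_i|h(i)|\le\kappa/G(o,o)$ and

$$h=0\text{ on }W\cup M,\qquad0<h<\kappa/k\text{ on }U,\qquad h<0\text{ on }Y,\qquad|h(y_{ba})|<\kappa k^{-\ell_{ba}}.\tag{4.1}$$

Then $\mathbb E_i[\sum_n|h(X_n)|]\le\kappa$. Let $\tau$ be the entrance time of $M$, write $\theta(x_a):=\theta_a$, and define

$$w(i):=(1-\kappa)\,\mathbb P_i[\tau=\infty]+\mathbb E_i[\theta(X_\tau);\,\tau<\infty]-\mathbb E_i\Big[\sum_{n<\tau}h(X_n)\Big].$$

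We have $w\le1$ and $w(x_a)=\theta_a$. For $i\notin M$, condition L1 gives

$$w(i)\ge1-\sum_{x\in M}F(i,x)-2\kappa\ge2\kappa+\sum_{y\in Y}F(i,y).\tag{4.2}$$

Put $e:=Pw-w$. Then

$$e=h\text{ outside }M,\qquad e>\kappa\text{ on }M.\tag{4.3}$$

The first statement follows by conditioning on the first step. The second follows from 4.2, applied to the neighbours of $x_a$.

Outside $W$ we set $r:=w$. On $W$ we define $r$ by induction on the distance to $S\setminus W$. For $i\in W$ take a neighbour $i'$ that is closer to $S\setminus W$, and choose

$$0<r(i)<\min\{r(i')/k,\ \kappa F(i,y_*)\}.\tag{4.4}$$

Then $0<r\le w\le1$ everywhere, and $w-r\ge\kappa$ on $W$ by 4.2.

We say that a step from $f$ to $\Phi f$ is *strict* if $q_f(i)\ne r(i)$ for all $i$.

**Lemma 3.** The improved rule of $f\equiv0$ is $f^{\xi^0}$, and this step is strict.

**Proof.** Here $q_f=Pr$. On $W$ we have $Pr>r$ by 4.4. On $Y$ we have $Pr\le Pw=r+h<r$. On $U$, condition L4 gives

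$$Pr\le Pw-\kappa/k=r+h-\kappa/k<r.$$

If $\xi^0_a=1$, then $x_a$ has a neighbour in $U\cup Y$, so $Pr(x_a)\ge2\kappa/k>\theta_a$. If $\xi^0_a=0$, then 4.4 and L2 give

$$Pr(x_a)<\sum_jP(x_a,j)F(j,y_*)\le F(x_a,y_*)<\theta_a.$$

Since $r(x_a)=\theta_a$, the lemma follows. □

**Lemma 4.** For every $\xi$ the rule $f^\xi$ is admissible and $\Phi f^\xi=g^\xi$. This step is strict.

**Proof.** Let $f:=f^\xi$. By L5 the time $T_f$ is almost surely finite. We have $r=w$ on $\Gamma_f$ and $e\ge0$ on $D_f$. Letting $n\to\infty$ in 1.2, we get

$$u(i):=v_f(i)-w(i)=\mathbb E_i\Big[\sum_{n<T_f}e(X_n)\Big]\ge0.\tag{4.5}$$

So $v_f\ge w\ge r$, and $q_f=w+e+Pu$. On $U\cup M$ we have $e>0$, and on $W$ we have $e=0$ and $w>r$. Hence $q_f>r$ outside $Y$.

For $y\in Y$ we have

$$q_f(y)-r(y)=h(y)+Pu(y).$$

Only visits to $M\cap D_f$ contribute to 4.5. So $Pu(y)>0$ requires a path from $y$ to $M\cap D_f$ with interior in $D_f$. The first site of $M$ on such a path lies in $D_f$ and is linked to $y$.

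If $y\in Y(\xi)$, there is no such site, by L3. Then $q_f(y)-r(y)=h(y)<0$.

Otherwise $y=y_{ba}$ with $\xi_b=1$. With probability $k^{-\ell_{ba}}$ the walk follows the linking path to $x_b$. By 4.3 and 4.1 we get $Pu(y)\ge\kappa k^{-\ell_{ba}}>|h(y)|$, so $q_f(y)>r(y)$. □

**Lemma 5.** For every $\xi$ we have $\Phi g^\xi=f^{N\xi}$, and this step is strict.

**Proof.** Let $g:=g^\xi$, and let $\sigma$ be the first time $n\ge1$ with $X_n\in Y(\xi)$. Then $q_g(i)=\mathbb E_i[w(X_\sigma);\,\sigma<\infty]$. Since $2\kappa\le w\le1$ on $Y$, we have for all $i\in S$ and $y\in Y(\xi)$

$$2\kappa F(i,y)\le q_g(i)\le\sum_{y'\in Y(\xi)}F(i,y').\tag{4.6}$$

On $U\cup Y$ the upper bound and 4.2 give $q_g<w=r$. On $W$ the lower bound with $y=y_*$, together with 4.4, gives $q_g>r$.

Finally, $(N\xi)_a=1$ if and only if $Y(\xi)$ meets $Y_a$. If it does, the lower bound in 4.6 and L2 give $q_g(x_a)>\theta_a$. If it does not, the upper bound and L2 give $q_g(x_a)<\theta_a$. □

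The three lemmas prove the following theorem.

**Theorem 2.** Let $c\equiv0$, and let a network have a layout with initial state $\xi^0$ in a transient transitive graph. Then there is a reward $r:S\to(0,1]$ such that

1) for all $\xi$ the rule $f^\xi$ is admissible and $\Phi^2f^\xi=f^{N\xi}$;

2) for $f_0\equiv0$ and $n\ge0$ we have $f_{2n+1}=f^{N^n\xi^0}$ and $f_{2n+2}=g^{N^n\xi^0}$;

3) all these steps are strict, so the convention for ties has no influence.

## 5. An application to random walks

It remains to construct layouts. Fix a geodesic ray $\gamma_0,\gamma_1,\dots$, that is, a sequence of sites with $\operatorname{dist}(\gamma_s,\gamma_t)=|s-t|$. Such a ray exists by König's lemma. Put $\kappa:=(1-\beta)/5$. After adding nodes without inputs, if necessary, we may take $A=\{1,2,\dots\}$.

**Lemma 6.** The special sites can be placed on the ray in the order $y_*,x_1,Y_1,x_2,Y_2,\dots$, at mutual distances at least 6, so that L1 and L2 hold for suitable $\theta_a\in(0,\kappa/k)$.

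**Proof.** Call the special sites $s_1,s_2,\dots$ in this order. By lemma 2 there are integers $6\le m_1\le m_2\le\dots$ with $\varphi(m_j/2)\le\kappa2^{-j}$. We shall make the gap between $s_{j-1}$ and $s_j$ at least $m_j$. Then $s_j$ has distance at least $m_j$ from every other special site.

Given $i$, let $s$ be a special site nearest to $i$. Each $s_j\ne s$ satisfies $\operatorname{dist}(i,s_j)\ge\operatorname{dist}(s,s_j)/2\ge m_j/2$. So the sum in L1 is at most $\beta+\kappa=1-4\kappa$.

Inside each block $\{x_a\}\cup Y_a$ we take the gaps equal to the $m_j$. This fixes the diameter $\delta_a$ of the block. The choice $\theta_a:=\kappa k^{-\delta_a-2}$ gives the second part of L2.

Let $n_a$ be the number of special sites up to the end of block $a$. Take the gap $L_a$ in front of $x_a$ so large that, in addition to the earlier requirement,

$$n_a\,\varphi(L_a)<2^{-a}\min\{\theta_1,\dots,\theta_a\}.$$

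The special sites before $x_a$ have distance at least $L_a$ from $x_a$. Those of a block $b>a$ have distance at least $L_b$ from it. Hence

$$\sum_{y\in Y\setminus Y_a}F(x_a,y)\le\sum_{b\ge a}n_b\,\varphi(L_b)<\theta_a.\qquad\square$$

We keep this placement and write $x_b=\gamma_{t_b}$. Let $\xi^0$ be any prescribed state. If $\xi^0_b=0$, let $J_b$ be the set of all neighbours of $x_b$. If $\xi^0_b=1$, let $J_b:=\{\gamma_{t_b+2}\}$.

**Lemma 7.** Suppose that for each $b$ a set $W_b\supset J_b$ of nonspecial sites is given, such that

1) $x_b$ is joined to each $y_{ba}$ by a path with interior in $W_b$;

2) the set $\{y_*\}$ and the sets $K_b:=W_b\cup\{x_b\}\cup\{y_{ba}\mid a\in A,\ b\in I(a)\}$ have mutual distances at least 2;

3) $\gamma_{t_b+1}\notin W_b$ if $\xi^0_b=1$.

Put $W':=\bigcup_bW_b$. Then there is a set $W\supset W'$ for which L3 and L4 hold and the initial state is $\xi^0$. Moreover, no site of $W\setminus W'$ has a neighbour in $W$.

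**Proof.** Among the nonspecial sites at distance at least 2 from $W'$, choose a maximal set $W''$ of pairwise nonadjacent sites. Put $W:=W'\cup W''$, and let $U$ consist of the remaining nonspecial sites. The last assertion is clear, and L4 follows from maximality.

A path linking two distinct special sites has length at least 6. Each of its interior sites therefore has a neighbour in $W$, and so lies in $W'$. By 2), such a path starting at $x_b$ stays in $K_b$. Together with 1) this gives L3.

If $\xi^0_b=0$, all neighbours of $x_b$ are in $W$. If $\xi^0_b=1$, the neighbour $\gamma_{t_b+1}$ is not in $W'$, by 2) and 3). It is not in $W''$ either, because it is adjacent to $J_b$. □

**Theorem 3.** Consider the simple random walk with $c\equiv0$ on a transient transitive graph. For every site $o$ and every sequence $\omega_0,\omega_1,\dots$ in $\{0,1\}$ there is a reward $r:S\to(0,1]$ such that, for $f_0\equiv0$,

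1) $f_{2n+1}(o)=\omega_n$ for all $n\ge0$;

2) $v_{2n+1}(o)<\kappa/k$ if $\omega_n=0$, and $v_{2n+1}(o)\ge2\kappa$ if $\omega_n=1$;

3) if $\omega$ has least period $p$, then $f_1,f_2,\dots$ has least period $2p$.

Here $\kappa>0$ depends only on the graph, and all steps are strict.

**Proof.** Take the network with $I(a):=\{a+1\}$, and the initial state $\xi^0_a:=\omega_{a-1}+a-1\pmod2$. Since $(N\xi)_a=1-\xi_{a+1}$, we have

$$(N^n\xi^0)_a=\omega_{n+a-1}+a-1\pmod2.\tag{5.1}$$

The special sites lie on the ray in the order $y_*,x_1,y_{21},x_2,y_{32},x_3,\dots$. Put $W_1:=J_1$. For $b\ge2$ let $W_b$ consist of $J_b$ and the sites of the ray strictly between $y_{b,b-1}$ and $x_b$.

Conditions 1) and 3) of lemma 7 are clear. To check 2), we use the distance to $\gamma_0$, which changes by at most 1 along an edge. On $K_1$ it lies in $[t_1-1,t_1+2]$. On $K_b$, $b\ge2$, it lies between the position of $y_{b,b-1}$ and $t_b+2$. These intervals and the position of $y_*$ are at least 4 apart, so 2) holds.

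Take $W$ from lemma 7. A site of $W\setminus W'$ has no neighbour in $W$ and at most one in $M$. Hence each connected component of $W\cup M$ is a single site, or is contained in the union of one $K_b$ and the neighbours of $x_b$. All components are thus finite, and L5 holds.

We now have a layout, and after applying an automorphism we may assume $x_1=o$. Assertion 1) follows from theorem 2 and 5.1.

If $\omega_n=0$, then $v_{2n+1}(o)=\theta_1$. If $\omega_n=1$, then $v_{2n+1}(o)=Pv_{2n+1}(o)\ge Pw(o)\ge2\kappa$, by 4.5 and 4.2. This is 2).

Finally, odd and even rules differ on $U$. By 5.1, $f_{2n+1}=f_{2m+1}$ holds exactly when the shifts of $\omega$ by $n$ and by $m$ coincide. This gives 3). □

**Corollary 2.** On every transient transitive graph, with $c\equiv0$ and $f_0\equiv0$, there is a reward $r:S\to(0,1]$ for which no rule is ever repeated and the averages $\frac1n\sum_{m<n}v_m(o)$ do not converge.

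**Proof.** Let $\omega$ consist of alternating runs of zeros and ones, the $j$-th run having length $j!$. A repeated rule would make $\omega$ eventually periodic, which it is not.

If $\omega_n=0$, then $q_{2n}(o)\le r(o)<\kappa/k$. By 1.1 both $v_{2n}(o)$ and $v_{2n+1}(o)$ are then less than $\kappa/k$. If $\omega_n=1$, their mean is at least $\kappa$. So the averages have lower limit at most $\kappa/k$ and upper limit at least $\kappa$. □

In the lattice there is room for the wires of any network. Let $Q:=\{0,1\}^{\{1,2,\dots\}}$ be the Cantor set. We give $Q$ and the set of stopping rules the product topology.

**Theorem 4.** Consider the simple random walk with $c\equiv0$ on $\mathbb Z^d$, $d\ge3$.

1) For every network and every state $\xi^0$ there are a reward $r:\mathbb Z^d\to(0,1]$ and sites $x_a$ such that, for $f_0\equiv0$,

$$f_{2n+1}(x_a)=(N^n\xi^0)_a\qquad\text{for all }a\text{ and all }n\ge0.$$

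2) For every continuous $\Psi:Q\to Q$ and every $\eta^0\in Q$ there are a reward $r:\mathbb Z^d\to(0,1]$ and sites $z_j$ such that, for $f_0\equiv0$,

$$f_{4n+1}(z_j)=(\Psi^n\eta^0)_j\qquad\text{for all }j\text{ and all }n\ge0.$$

3) There is a single reward $r:\mathbb Z^d\to(0,1]$ for which every continuous $\Psi:Q\to Q$ is topologically conjugate to the restriction of $\Phi^2$ to a compact invariant set of admissible rules.

All steps involved are strict.

**Proof.** We write only three coordinates, the others being zero, and call the third one the height. Take $\gamma_t:=(t,0,0)$. Let $\Theta_b$ be the set of those $t$ for which $\gamma_t$ is $x_b$ or one of the $y_{ba}$. Let $W_b$ consist of

- the set $J_b$;
- the line $B_b:=\{(s,2b,2)\mid s\in\mathbb Z\}$;
- for each $t\in\Theta_b$, the path $(t,1,0),(t,2,0),\dots,(t,2b,0),(t,2b,1)$.

Conditions 1) and 3) of lemma 7 are clear. We check 2). Different lines $B_b$ have distance at least 2. A site of $K_b\setminus B_b$ has height at most 1, and if its height is 1, its second coordinate is $0$ or $2b$. So it has distance at least 2 from every other line, and $y_*$ has distance at least 2 from all lines. Furthermore, its first coordinate lies in $[t-1,t+2]$ for some $t\in\Theta_b$. The intervals belonging to different special sites are at least 3 apart. This proves 2).

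Take $W$ from lemma 7. All special sites and all sites of $W'$ have heights between $-1$ and $2$. From any site, three steps straight up or three steps straight down lead through two adjacent sites outside this range. They are not both in $W$, so one of them is in $U$. The walk therefore enters $U$ within three steps with probability at least $k^{-3}$, wherever it starts. This gives L5. Assertion 1) now follows from theorem 2.

For 2) we use the standard coding of one bit by two nodes. The nodes are the pairs $(j,s)$, with $j\ge1$ and $s\in\{0,1\}$, and the nonempty finite 0–1 words $u$. By compactness there are $m_j\ge1$ such that $(\Psi\eta)_j$ depends only on the first $m_j$ digits of $\eta$. Let $I(j,s)$ be the set of words of length $m_j$ for which this value is $s$, and let

$$I(u):=\{(j,u_j)\mid1\le j\le|u|\}.$$

Let $\iota(\eta)$ be the state in which all words have value 1, and $(j,s)$ has value 1 exactly when $\eta_j=s$.

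After one update of $\iota(\eta)$ all pairs have value 0, and a word $u$ has value 0 exactly when $\eta$ begins with $u$. After a second update all words have value 1, and $(j,s)$ has value 1 exactly when $(\Psi\eta)_j=s$. Hence $N^2\iota(\eta)=\iota(\Psi\eta)$. Apply 1) with $\xi^0:=\iota(\eta^0)$ and $z_j:=x_{(j,1)}$.

For 3) we use the standard coding of a point by its orbit. Take nodes $(j,m)$, with $j\ge1$ and $m\ge0$, and put $I(j,m):=\{(j,m+1)\}$. Fix a layout of this network and the reward of theorem 2. Neither depends on $\Psi$. Given $\Psi$, define

$$\iota(\eta)_{(j,m)}:=(\Psi^m\eta)_j+m\pmod2.$$

Then $N\iota(\eta)=\iota(\Psi\eta)$. The map $\eta\mapsto f^{\iota(\eta)}$ is continuous and injective, so it is a homeomorphism onto a compact set of admissible rules. By theorem 2 it carries $\Psi$ into $\Phi^2$. □

Assertion 2) applies in particular to every cellular automaton with two states, such as Conway's Game of Life.

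### The number of steps per update

We show that the two steps per update in assertion 1) of theorem 4 cannot be reduced to one. Call $n\ge1$ a *withdrawal* if $f_n(i)=1$ and $f_{n+1}(i)=0$ for some $i$.

**Theorem 5.** For the simple random walk on $\mathbb Z^d$ with $c\equiv0$ and any bounded $r\ge0$, no two consecutive integers are withdrawals.

**Proof.** If $T_{f_n}$ is almost surely finite from every site, then lemma 1 gives $v_n\ge v_{n-1}$, and so $f_{n+1}\ge f_n$. Hence, if $n$ is a withdrawal, the function

$$\pi(i):=\mathbb P_i[X_m\in\Gamma_{f_n}\text{ for infinitely many }m]$$

is less than 1 somewhere. It is bounded and satisfies $P\pi=\pi$. On $\mathbb Z^d$ every such function is constant (see [9]), and by Lévy's zero-one law the constant is 0 or 1. So $\pi\equiv0$, and

$$0\le P^mv_n(i)\le(\sup r)\,\mathbb P_i[X_l\in\Gamma_{f_n}\text{ for some }l\ge m]\to0\qquad\text{for }m\to\infty.$$

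Assertion 2) of lemma 1 now gives $v_{n+1}\ge v_n$. Therefore $f_{n+2}\ge f_{n+1}$. □

The network with two nodes and $I(a)=\{a\}$ runs through the states $(1,0),(0,1),(1,0),\dots$. By theorem 5 no pair of sites can follow this orbit at one update per step.

### Remarks

1) The examples of theorems 3 and 4 carry over to every cost $c$ that is a charge, that is, $G|c|<\infty$. Replace $r$ by $r-Gc$. The new reward need not be bounded or nonnegative, but conditions A and B of [5] still hold. By the strong Markov property, each of $r$, $v_f$ and $q_f$ is lowered by $Gc$. So the map $\Phi$ is unchanged.

2) The rewards above are specially constructed, and we make no claim about typical rewards. The construction relies on the convention of [5] that a path which is never stopped earns no reward.

3) We have proved the simulation of all networks only for $\mathbb Z^d$, $d\ge3$. For the nearest-neighbour walks on $\mathbb Z$ treated in [5], theorem 1 shows that, for convergence with all bounded nonnegative rewards, the hypothesis $c\ge\delta>0$ can be weakened exactly to condition R. Which sequences of rules those walks can produce when R fails is not decided here.

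## Literature

[1] BERTSEKAS, D.P.; Stable optimal control and semicontractive dynamic programming. arXiv:1712.06659 (2017).

[2] CHRISTENSEN, S., IRLE, A., LEMBURG, J.P.; Flexible forward improvement iteration for infinite time horizon Markovian optimal stopping problems. arXiv:2111.13443 (2021).

[3] FEARNLEY, J., SAVANI, R.; The complexity of the simplex method. arXiv:1404.0605 (2014).

[4] FEARNLEY, J., SAVANI, R.; The complexity of all-switches strategy improvement. arXiv:1507.04500 (2015).

[5] VAN HEE, K.M.; The policy iteration method for the optimal stopping of a Markov chain with an application. In: Optimization Techniques, Lecture Notes in Computer Science, Springer (1976).

[6] HOWARD, R.A.; Dynamic programming and Markov processes. MIT Press (1960).

[7] IRLE, A.; A forward algorithm for solving optimal stopping problems. Journal of Applied Probability 43, 102–113 (2006).

[8] MICLO, L., VILLENEUVE, S.; On the forward algorithm for stopping problems on continuous-time Markov chains. Journal of Applied Probability 58, 1043–1063 (2021).

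[9] SPITZER, F.; Principles of random walk. Second edition, Springer (1976).
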